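\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Intrinsic transversality and inexact alternating projections in Hilbert, metric and Banach spaces: critical tolerance and worst-case rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how inexact alternating projections may be for two closed sets known only to be intrinsically transversal with constant $\theta$.
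No normality condition on the steps is needed, and the critical tolerance is exactly $\sqrt{1-\theta^2}$ (or $1/(2\theta)$ if $\theta^2>1/2$).
The same bound guarantees linear convergence in complete metric spaces of curvature bounded above, while in a Banach space a uniform tolerance exists if and only if the space is uniformly smooth.
In Hilbert spaces we improve the rate of Kruger and Thao and show that the new rate is the worst-case rate up to $O(\theta^4)$.
\end{abstract}

\section{Introduction}

This article is about finding a common point of two closed sets $A$ and $B$ in a complete metric space $X$ when nearest points can be computed only approximately.
For a \emph{tolerance} $\tau\in(0,1]$, put
\[
P_A^\tau(x):=\{a\in A\mid \tau d(x,a)\le d(x,A)\}.
\]
This set is nonempty if $\tau<1$, and it is the metric projection if $\tau=1$.
If $X$ is a Hilbert space and $\sigma\in[0,1)$, put also, following \cite{KT},
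\[
P_A^{\tau,\sigma}(x):=\{a\in P_A^\tau(x)\mid d(x-a,N_A(a))\le\sigma\|x-a\|\},
\]
where $N_A(a)$ is the Fr\'echet normal cone.

\begin{definition}[Inexact alternating projections]
We call $\{x_n\}$ a sequence of $\tau$-alternating projections if $x_{2n+1}\in P_B^\tau(x_{2n})$ and $x_{2n+2}\in P_A^\tau(x_{2n+1})$ for all $n\ge0$.
Using $P^{\tau,\sigma}$ in place of $P^\tau$ gives $(\tau,\sigma)$-alternating projections.
\end{definition}

Fix $\bx\in A\cap B$. In a Hilbert space, define
\begin{gather}\notag
\nu(a,b):=\max\left\{d\left(\frac{b-a}{\|a-b\|},N_A(a)\right),\,d\left(\frac{a-b}{\|a-b\|},N_B(b)\right)\right\},\\
\label{theta4}
\hat\theta_4:=\lim_{\rho\downarrow0}\inf\{\nu(a,b)\mid a\in(A\setminus B)\cap\B_\rho(\bx),\ b\in(B\setminus A)\cap\B_\rho(\bx)\}.
\end{gather}
The condition $\hat\theta_4>0$ is the \emph{intrinsic transversality} of Drusvyatskiy, Ioffe and Lewis \cite{DIL}, called DIL-restricted regularity in \cite{KT}.
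Our starting point is \cite[Theorem~31]{KT}.

\begin{theorem}[Kruger and Thao]\label{KT}
Let $X$ be a Hilbert space, $\gamma<\hat\theta_4$, $0<\gamma-\sigma\le\tau$ and $c:=\tau^{-1}(1-\gamma^2+\gamma\sigma)<1$.
Then $(\tau,\sigma)$-alternating projections converge locally with rate $c$.
\end{theorem}

Here and below, \emph{local convergence with rate $c$} means that every such sequence with $x_0$ near enough to $\bx$ has a limit $x_\infty\in A\cap B$, and $d(x_n,x_\infty)=O(c^n)$.

For exact projections in finite dimensions, Theorem~\ref{KT} is the theorem of \cite{DIL}, with rate $1-\gamma^2$.
Other results on inexact projections ask for regularity of the individual sets.
Lewis, Luke and Malick \cite{LLM} and Drusvyatskiy and Lewis \cite{DL} assume that one set is super-regular or prox-regular.
The work closest to ours is that of Budzinskiy \cite{Bud}, who dispenses with the normality condition.
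When both projections are inexact, he assumes that the sets are transversal and both super-regular.
He also points out that the proof of Theorem~\ref{KT} needs the normality condition to make up for the lack of super-regularity.

Outside Hilbert spaces, Lewis, L\'opez-Acedo and Nicolae \cite{LLN} proved local linear convergence of exact projections in spaces of curvature bounded above, again with a convexity-like condition on one set.
In finite dimensional normed spaces, the connection between smoothness and alternating projections onto subspaces goes back to Stiles; see \cite{BL}.

We assume only intrinsic transversality and strengthen Theorem~\ref{KT} in three ways. Write $\theta$ for the transversality constant.
\begin{enumerate}
\item
The normality condition can be dropped.
The $\tau$-alternating projections converge locally and linearly whenever $\tau$ exceeds
\begin{equation}\label{kappa}
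\kappa(\theta):=\begin{cases}\sqrt{1-\theta^2}&\text{if }\theta\le1/\sqrt2,\\ 1/(2\theta)&\text{if }\theta\ge1/\sqrt2,\end{cases}
\end{equation}
and for every $\theta\in(0,1]$ they can cycle at $\tau=\kappa(\theta)$.
\item
The linear structure can be dropped: the same bound works in all complete CAT($k$) spaces.
In a Banach space, the critical tolerance is governed from both sides by the modulus of convexity of the dual.
\item
For $(\tau,\sigma)$-projections we obtain a smaller rate and show that it is optimal up to $O(\theta^4)$, uniformly in $\tau$ and $\sigma$.
In particular, the worst-case rate of exact projections is $1-\theta^2+O(\theta^4)$, although two lines with the same constant give $1-2\theta^2$.
\end{enumerate}

Section~\ref{S2} contains the distance estimates.
As in \cite{DIL,KT}, they rest on Ekeland's principle.
The main difference is that we move points in both sets at once and apply Ptolemy's inequality to the resulting quadrilateral.
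Section~\ref{S3} contains the convergence theorem (Theorem~\ref{main}) and the lower bounds.

We write $\B_\rho(x)$ for an open ball and $t_+:=\max\{t,0\}$.
Linear spaces are real and have dimension at least two.
Regularity constants take values in $[0,1]$, with $\inf\emptyset=1$ and $\sup\emptyset=0$.
Ekeland's principle \cite{Eke} is used in the following form.
If $f$ is continuous and bounded below on a complete metric space, $z_0$ is a point and $\gamma>0$, then there is a $z$ which minimizes $f+\gamma d(\cdot,z)$ and satisfies $f(z)+\gamma d(z,z_0)\le f(z_0)$.

\section{Intrinsic transversality and related distance estimates}\label{S2}

\subsection{Intrinsic transversality in metric spaces}

For $a\in A$ and $b\in B$, consider the slope
\[
s(a,b):=\limsup_{A\times B\ni(a',b')\to(a,b)}\frac{(d(a,b)-d(a',b'))_+}{d(a,a')+d(b,b')}\in[0,1],
\]
which is taken to be $0$ at isolated points of $A\times B$.

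\begin{definition}\label{IT}
Let $\hat\theta=\hat\theta[A,B](\bx)$ be given by \eqref{theta4} with $s$ in place of $\nu$.
The collection $\{A,B\}$ is intrinsically transversal at $\bx$ if $\hat\theta>0$.
\end{definition}

The description by slopes is due to \cite[Proposition~4.2]{DIL}, and Apostolov, Bivas and Ribarska \cite{ABR} adopted it as a definition in metric spaces.
We need to check that it preserves the value of the constant.

\begin{lemma}\label{fuzzy}
Let $X$ be a Hilbert space, $a\ne b$ and $0<\gamma<\gamma'$.
If $a$ is a local minimizer on $A$ of $\varphi:=\|\cdot-b\|+\gamma\|\cdot-a\|$, then there are $a'\in A$ arbitrarily close to $a$ with $d\bigl(\frac{b-a}{\|a-b\|},N_A(a')\bigr)<\gamma'$.
\end{lemma}

\begin{proof}
Given $\eps>0$, the fuzzy sum rule \cite[Theorem~2.33]{Mor} provides $x\in\B_\eps(a)$ and $a'\in A\cap\B_\eps(a)$ such that $d(0,\partial\varphi(x)+N_A(a'))\le\eps$, where $\partial$ is the Fr\'echet subdifferential.
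Every element of $\partial\varphi(x)$ lies within $\gamma$ of $(x-b)/\|x-b\|$. Take $\eps$ small.
\end{proof}

\begin{proposition}\label{same}
In a Hilbert space, $\hat\theta=\hat\theta_4$.
\end{proposition}

\begin{proof}
Let $a\in A\setminus B$, $b\in B\setminus A$ and $u:=(b-a)/\|a-b\|$. Since
\[
\|a-b\|-\|a'-b'\|\le\ang{u,a'-a}+\ang{-u,b'-b},
\]
the definition of Fr\'echet normals gives $s(a,b)\le\nu(a,b)$.
Conversely, if $s(a,b)<\gamma<\gamma'$, then Lemma~\ref{fuzzy} applies to $A$ at $a$ and to $B$ at $b$.
As the sets are closed, it yields $a'\in A\setminus B$ and $b'\in B\setminus A$, arbitrarily close to $a$ and $b$, with $\nu(a',b')<\gamma'$.
\end{proof}

\subsection{Two-sided distance decrease}

The quantity which controls $\tau$-projections is
\[
\hat\kappa:=\lim_{\rho\downarrow0}\sup\left\{\frac{\sqrt{d(a,B)\,d(b,A)}}{d(a,b)}\;\middle|\; a\in A\cap\B_\rho(\bx),\ b\in B\cap\B_\rho(\bx),\ a\ne b\right\}.
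\]
Both of our bounds for $\hat\kappa$ come from the next alternative.

\begin{lemma}\label{alt}
Let $0<\gamma<\hat\theta$ and $0\le L\le1/\gamma$.
If $a\in A$ and $b\in B$ are near enough to $\bx$ and $r:=d(a,b)>0$, then at least one of the following holds:
\begin{enumerate}
\item[(a)] $d(a,B)+d(b,A)\le(1+L-\gamma L)r$;
\item[(b)] there are $a'\in A$ and $b'\in B$ with
\[
d(a,a')+d(b,b')\le Lr\quad\text{and}\quad d(a',b')\le(1-\gamma L)r.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Equip $A\times B$ with the sum metric and apply Ekeland's principle to $f(x,y):=\max\{d(x,y),(1-\gamma L)r\}$, starting from $(a,b)$.
For the resulting pair $(a',b')$, put $D:=d(a,a')+d(b,b')$.
Then $f(a',b')+\gamma D\le r$, so $D\le Lr$. In particular, $a'$ and $b'$ are near $\bx$.

If (b) fails, then $f=d$ near $(a',b')$, and minimality gives $s(a',b')\le\gamma$.
By Definition~\ref{IT}, one of the points $a',b'$ belongs to $A\cap B$. Call it $w$. Then
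\[
d(a,B)+d(b,A)\le d(a,w)+d(w,b)\le D+d(a',b')\le r+(1-\gamma)D,
\]
which implies (a) because $\gamma<1$.
\end{proof}

\begin{definition}
The space $X$ is \emph{asymptotically Ptolemaic} at $\bx$ if, for every $\eps>0$, all points $a,b,a',b'$ in some neighbourhood of $\bx$ satisfy
\begin{equation}\label{Pt}
d(a,b')\,d(b,a')\le(1+\eps)\bigl(d(a,b)\,d(a',b')+d(a,a')\,d(b,b')\bigr).
\end{equation}
\end{definition}

\begin{remark}
1. Hilbert spaces satisfy \eqref{Pt} with $\eps=0$; this is Ptolemy's inequality.
Hence Riemannian manifolds are asymptotically Ptolemaic, since their small balls embed in a Euclidean space with distortion close to one.

2. So is every CAT($k$) space.
Indeed, each small quadrilateral in it has a counterpart in the model surface of curvature $k$ with the same sides and diagonals at least as long \cite[Proposition~II.1.11]{BH}.
\end{remark}

\begin{proposition}[Product estimate]\label{prod}
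If $X$ is asymptotically Ptolemaic at $\bx$, then $\hat\kappa\le\kappa(\hat\theta)$.
\end{proposition}

\begin{proof}
We may assume $\hat\theta>0$.
Take $\gamma\in(0,\hat\theta)$ and $\eps>0$, and use Lemma~\ref{alt} with $L:=\min\{2\gamma,1/\gamma\}$.
Write $\kappa:=\kappa(\gamma)$.
In case (b), inequality \eqref{Pt} gives
\[
d(a,B)\,d(b,A)\le d(a,b')\,d(b,a')\le(1+\eps)\left(1-\gamma L+\frac{L^2}4\right)r^2=(1+\eps)\kappa^2r^2.
\]
In case (a), the same bound follows from the arithmetic--geometric mean inequality, provided that $1+L-\gamma L\le2\kappa$.
For $\gamma\ge1/\sqrt2$ this holds with equality.
For $\gamma<1/\sqrt2$ we have $\kappa>\gamma$ and
\[
1+L-\gamma L=2\gamma+(\kappa+\gamma)(\kappa-\gamma)\le2\kappa.
\]
It remains to let $\eps\downarrow0$ and $\gamma\uparrow\hat\theta$.
\end{proof}

For a Banach space $X$, let
\[
\delta(t):=\inf\{1-\|f+g\|/2\mid f,g\in X^*,\ \|f\|=\|g\|=1,\ \|f-g\|\ge t\}
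\]
be the modulus of convexity of $X^*$.
We use the following standard facts; see \cite[Section~1.e]{LT} and \cite[Chapter~5]{GK}.
The function $\delta$ is continuous on $[0,2)$.
The quotient $\delta(t)/t$ is nondecreasing on $(0,2]$, so $\delta(t)\le t/2$.
The space $X$ is uniformly smooth if and only if $\delta(t)>0$ for all $t>0$.

\begin{proposition}[Product estimate in Banach spaces]\label{ban}
If $X$ is a Banach space, then $\hat\kappa\le1-\delta(\hat\theta/2)$.
\end{proposition}

\begin{proof}
Again assume $0<\gamma<\hat\theta$.
Put $\eps:=\gamma/2$ and use Lemma~\ref{alt} with $L:=2\delta(\eps)/\eps\le1$.
It suffices to show that
\[
d(a,B)+d(b,A)\le(2-\eps L)r=2(1-\delta(\eps))r.
\]
This is clear in case (a).
In case (b), put $e:=(a-b)/r$, $x:=(a'-a)/r$ and $y:=(b-b')/r$, and choose a unit functional $j$ with $j(e)=1$.
Then $\|x\|+\|y\|\le L$ and $j(x+y)\le\|e+x+y\|-1\le-\gamma L$.

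We now argue as in the usual duality between convexity and smoothness.
Given $h$ with $\|h\|\le L$, choose a unit functional $f$ with $f(e+h)=\|e+h\|$, and let $t:=\|f-j\|$.
Then $f(e)\le\|f+j\|-1\le1-2\delta(t)$, and so
\[
\|e+h\|\le1+j(h)+t\|h\|-2\delta(t)\le1+j(h)+\eps\|h\|.
\]
The last step holds because either $t\le\eps$ or $2\delta(t)\ge tL$.
Taking $h=x$ and $h=y$ and adding, we get $\|a'-b\|+\|a-b'\|\le(2-\gamma L+\eps L)r=(2-\eps L)r$.
\end{proof}

\subsection{Distance decrease after an almost normal step}

For $\theta,\sigma\in[0,1)$, put
\[
E(\theta,\sigma):=\exp\left(-\frac{\theta\,(\arcsin\theta-\arcsin\sigma)_+}{\sqrt{1-\theta^2}}\right),\qquad E(1,\sigma):=0.
\]
The next proposition refines the key estimate of \cite{DIL,KT} by carrying out their descent argument in logarithmic polar coordinates.

\begin{proposition}\label{spiral}
Let $X$ be a Hilbert space and $\sigma<\gamma<\hat\theta$.
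If $a\in A$ and $b\in P_B^{\tau,\sigma}(a)$ are near enough to $\bx$, then
\[
d(b,A)\le\max\{1-\gamma\tau,\,E(\gamma,\sigma)\}\,\|a-b\|.
\]
\end{proposition}

\begin{proof}
Fix $\gamma'\in(\gamma,\hat\theta)$. We may assume $b\notin A$.
By Proposition~\ref{same}, if $a$ and $b$ are near $\bx$, then
\begin{equation}\label{far}
\nu(x,b)>\gamma'\quad\text{for all }x\in A\setminus B\text{ with }\|x-b\|<2\|a-b\|.
\end{equation}
Translate and rescale so that $b=0$ and $\|a\|=1$.

For nonzero $x,y$, let $\lambda:=\ln(\|x\|/\|y\|)$, let $\psi$ be the angle between them, and put $\varrho(x,y):=\sqrt{\lambda^2+\psi^2}$.
This is the product metric of the real line and the unit sphere, so it is complete on $X\setminus\{0\}$ and on its closed subset $A$.
The identity
\begin{equation}\label{id}
\|x-y\|^2=4\|x\|\,\|y\|\bigl(\sinh^2(\lambda/2)+\sin^2(\psi/2)\bigr)
\end{equation}
shows that $\|y\|\varrho(x,y)/\|x-y\|\to1$ as $x\to y$.

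Apply Ekeland's principle to $\ln\|\cdot\|$ on $(A,\varrho)$, starting from $a$, and call the resulting point $u$.
From now on $\lambda$ and $\psi$ refer to the pair $(a,u)$.
Then $\|u\|=e^{-\lambda}$ and $\lambda\ge\gamma\sqrt{\lambda^2+\psi^2}$, that is,
\begin{equation}\label{lp}
\psi\le\lambda\sqrt{1-\gamma^2}/\gamma.
\end{equation}

Suppose that $u\in B$.
By \eqref{lp}, $\sin^2(\psi/2)\le(\gamma^{-2}-1)\sinh^2(\lambda/2)$.
Hence \eqref{id} gives $\gamma\|u-a\|\le1-\|u\|$.
As $\|u-a\|\ge d(a,B)\ge\tau$, we get $\|u\|\le1-\gamma\tau$.

Suppose that $u\notin B$.
We claim that $\psi\ge\arcsin\gamma-\arcsin\sigma$; by \eqref{lp}, this gives $\|u\|\le E(\gamma,\sigma)$.
Some nonzero vector of $N_B(b)$ makes an angle at most $\arcsin\sigma$ with $a$.
So, if the claim fails, then $d(u/\|u\|,N_B(b))<\gamma$.
Also, for $x\in A$ tending to $u$,
\[
\|u\|-\|x\|\le\|u\|\ln(\|u\|/\|x\|)\le\gamma\|u\|\varrho(x,u)=(\gamma+o(1))\|x-u\|.
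\]
Lemma~\ref{fuzzy}, used with constants between $\gamma$ and $\gamma'$, now yields $x\in A\setminus B$ arbitrarily close to $u$ with $\nu(x,b)<\gamma'$.
This contradicts \eqref{far}.
\end{proof}

\begin{lemma}\label{cmp}
If $0\le\sigma\le\theta<1$, then $E(\theta,\sigma)\le1-\theta^2+\theta\sigma$, with equality only for $\sigma=\theta$.
\end{lemma}

\begin{proof}
Let $\theta=\sin\beta>0$.
The function
\[
h(\alpha):=\ln(\cos^2\beta+\sin\beta\sin\alpha)+(\beta-\alpha)\tan\beta
\]
is concave on $[0,\beta]$, and $h(\beta)=0$.
The number $h(0)=2\ln\cos\beta+\beta\tan\beta$ is positive, because it vanishes at $\beta=0$ and has derivative $(\beta-\sin\beta\cos\beta)/\cos^2\beta>0$ in $\beta$.
Thus $h(\arcsin\sigma)>0$ for $\sigma<\theta$.
\end{proof}

\section{Convergence for inexact alternating projections and sharpness of the estimates}\label{S3}

\subsection{Convergence under intrinsic transversality}

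With $\kappa$ as in \eqref{kappa}, define
\[
R(\theta,\tau,\sigma):=\min\left\{\frac{\kappa(\theta)^2}{\tau^2},\ \frac{\max\{1-\theta\tau,\,E(\theta,\sigma)\}}{\tau}\right\}.
\]

\begin{theorem}[Convergence of inexact alternating projections]\label{main}
Let $A$ and $B$ be closed subsets of a complete metric space $X$, and let $\theta:=\hat\theta[A,B](\bx)>0$.
\begin{enumerate}
\item[(i)]
If $X$ is asymptotically Ptolemaic at $\bx$ and $\tau>\kappa(\theta)$, then $\tau$-alternating projections converge locally with any rate $c\in(\kappa(\theta)^2/\tau^2,1)$.
\item[(ii)]
If $X$ is a Banach space and $\tau>1-\delta(\theta/2)$, then they converge locally with any rate $c\in((1-\delta(\theta/2))^2/\tau^2,1)$.
\item[(iii)]
If $X$ is a Hilbert space and $R(\theta,\tau,\sigma)<1$, then $(\tau,\sigma)$-alternating projections converge locally with any rate $c\in(R(\theta,\tau,\sigma),1)$.
\end{enumerate}
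\end{theorem}

\begin{proof}
Put $\ell_n:=d(x_n,x_{n+1})$. We first find $\rho>0$, independent of the sequence, such that
\begin{equation}\label{step}
\ell_{n+1}\le c\,\ell_n\quad\text{whenever }n\ge1\text{ and }x_n,x_{n+1}\in\B_\rho(\bx).
\end{equation}
By symmetry, assume that $n$ is even, so that $x_n\in A$ and $x_{n+1}\in B$.
If $\ell_n=0$, then $x_{n+1}\in A\cap B$ and $\ell_{n+1}=0$. Let $\ell_n>0$.

In cases (i) and (ii), Propositions~\ref{prod} and \ref{ban} give $\hat\kappa^2<c\tau^2$. Hence, for small $\rho$,
\begin{equation}\label{two}
(\tau\ell_n)(\tau\ell_{n+1})\le d(x_n,B)\,d(x_{n+1},A)\le c\tau^2\ell_n^2,
\end{equation}
which is \eqref{step}.
In case (iii), either (i) applies, or $\max\{1-\theta\tau,E(\theta,\sigma)\}<c\tau$.
The latter inequality forces $\sigma<\theta$, and it persists when $\theta$ is replaced by some $\gamma\in(\sigma,\theta)$.
Proposition~\ref{spiral} then gives $\tau\ell_{n+1}\le d(x_{n+1},A)\le c\tau\ell_n$.

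Next, $d(x_1,\bx)\le(1+\tau^{-1})d(x_0,\bx)$ and $\ell_1\le\tau^{-1}d(x_1,\bx)$.
So $d(x_1,\bx)+\ell_1/(1-c)<\rho$ if $x_0$ is near enough to $\bx$.
By \eqref{step} and induction, $x_n\in\B_\rho(\bx)$ and $\ell_n\le c^{n-1}\ell_1$ for all $n\ge1$.
The sequence therefore converges with rate $c$, and its limit lies in both closed sets.
\end{proof}

\begin{remark}
1. Part (iii) contains Theorem~\ref{KT} and gives a strictly smaller rate.
Indeed, under the assumptions of that theorem, Proposition~\ref{same} and Lemma~\ref{cmp} give
\[
\tau R(\theta,\tau,\sigma)<\max\{1-\gamma\tau,E(\gamma,\sigma)\}\le1-\gamma^2+\gamma\sigma.
\]
For example, let $\theta=1/2$. Theorem~\ref{KT} requires $\tau>0.975$ if $\sigma=0.45$ and says nothing if $\sigma\ge0.5$, whereas $\tau>\sqrt3/2\approx0.866$ suffices for every $\sigma$.
For exact projections and $\theta=1/\sqrt2$, the limiting rate $1/2$ of \cite{DIL,KT} becomes $e^{-\pi/4}\approx0.456$.

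2. If the two sets are given different tolerances $\tau_A$ and $\tau_B$, then only their product enters \eqref{two}.
Parts (i) and (ii) thus hold with $\tau:=\sqrt{\tau_A\tau_B}$.
\end{remark}

\subsection{Sharpness of the tolerance}

Call distinct points $a\in A$ and $b\in B$ a \emph{$\tau$-cycle} if both $d(a,B)$ and $d(b,A)$ are at least $\tau d(a,b)$.
Then $a,b,a,b,\ldots$ is a divergent sequence of $\tau$-alternating projections.

\begin{example}[The bound $\kappa(\theta)$ is exact]\label{rays}
Let $\theta=\sin\beta$ with $\beta\in(0,\pi/2]$, and let $A,B\subset\R^2$ be rays issuing from $\bx=0$ at the angle $2\beta$.
For nonzero $a\in A$ and $b\in B$, the angles of the triangle $0ab$ at $a$ and $b$ add up to $\pi-2\beta$.
The number $\nu(a,b)$ is the larger of the absolute values of their cosines.
Hence $\nu(a,b)\ge\sin\beta$, with equality when $\|a\|=\|b\|$, and $\hat\theta=\theta$.

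If $\|a\|=\|b\|=t$, then $\|a-b\|=2t\sin\beta$ and
\[
d(a,B)=d(b,A)=t\sin\bigl(\min\{2\beta,\pi/2\}\bigr)=\kappa(\theta)\|a-b\|.
\]
So there are $\kappa(\theta)$-cycles arbitrarily close to $\bx$.
\hfill$\triangle$
\end{example}

For regular sets, the bound is attained pair by pair.
Recall from \cite{LLM} that $A$ is \emph{super-regular} at $\bx$ if, for each $\eps>0$, one has $\ang{v,x-a}\le\eps\|v\|\,\|x-a\|$ for all $x,a\in A$ near $\bx$ and $v\in N_A(a)$.

\begin{proposition}\label{sr}
Let $X$ be a Hilbert space and let $A$ and $B$ be super-regular at $\bx$.
If $\tau^2<1-\hat\theta^2$, then there are $\tau$-cycles arbitrarily close to $\bx$.
\end{proposition}

\begin{proof}
Choose $\gamma\in(\hat\theta,1)$ and $\eps>0$ with $\sqrt{1-\gamma^2}-2\eps\ge\tau$.
Arbitrarily close to $\bx$ there are pairs with $\nu(a,b)<\gamma$. Put $r:=\|a-b\|$.
Some unit vector $v\in N_A(a)$ satisfies $\ang{v,b-a}\ge r\sqrt{1-\gamma^2}$.
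If $x\in A$ and $\|x-b\|\le r$, then $\|x-a\|\le2r$ and
\[
\|b-x\|\ge\ang{v,b-a}-\ang{v,x-a}\ge\tau r.
\]
Thus $d(b,A)\ge\tau r$. In the same way, $d(a,B)\ge\tau r$.
\end{proof}

\begin{proposition}\label{banlow}
Let $X$ be a Banach space, $0<\theta<1/48$ and $\tau<1-2\delta(24\theta)$.
There are lines $A,B$ through $0$ with $\hat\theta[A,B](0)\ge\theta$ which have $\tau$-cycles arbitrarily close to $0$.
\end{proposition}

\begin{proof}
Put $\eps:=24\theta$. Since $1-2\delta(\eps)>1/2$, we may assume $\tau\ge1/2$.
Choose unit functionals $f,g$ with $\|f-g\|\ge\eps$ and a unit vector $e$ with $(f+g)(e)>1+\tau$.
Then $f(e),g(e)>\tau$.
Put $F:=f/f(e)$ and $G:=g/g(e)$, and suppose without loss of generality that $M:=\|F\|\ge\|G\|\ge1$. Then
\[
M\eps\le\|Mf-Mg\|\le\|F-G\|+M-\|G\|\le2\|F-G\|.
\]
So there is a $w$ with $(F-G)(w)=1$ and $\|w\|\le3/(M\eps)$.

The vectors $a:=F(w)e-w$ and $b:=G(w)e-w$ satisfy $a-b=e$, $f(a)=g(b)=0$ and $\|a\|,\|b\|\le6/\eps$.
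Applying $g$ and $f$, we get
\[
\|\lambda a-\mu b\|\ge\tau\max\{|\lambda|,|\mu|\}\qquad(\lambda,\mu\in\R).
\]
Hence $(\lambda a,\lambda b)$ is a $\tau$-cycle for $A:=\R a$ and $B:=\R b$ whenever $\lambda\ne0$.
Contracting both points towards $0$ shows that
\[
s(\lambda a,\mu b)\ge\frac{\|\lambda a-\mu b\|}{\|\lambda a\|+\|\mu b\|}\ge\frac{\tau\eps}{12}\ge\theta\qquad(\lambda,\mu\ne0).\qedhere
\]
\end{proof}

\begin{remark}
1. By Theorem~\ref{main}(i) and Proposition~\ref{sr}, the critical tolerance of \emph{every} pair of super-regular (for instance, convex) sets with $\hat\theta\le1/\sqrt2$ is exactly $(1-\hat\theta^2)^{1/2}$.
For super-regular sets, intrinsic transversality is therefore necessary and sufficient for local convergence with some $\tau<1$.

2. By Theorem~\ref{main}(ii) and Proposition~\ref{banlow}, in a given Banach space the critical tolerance for the class of pairs with $\hat\theta\ge\theta$ lies between $1-2\delta(24\theta)$ and $1-\delta(\theta/2)$ when $\theta<1/48$.
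It is less than $1$ for all $\theta>0$ if and only if the space is uniformly smooth.
\end{remark}

\subsection{Sharpness of the rate}

\begin{theorem}[Worst-case rate]\label{low}
There are absolute constants $\theta_0,K>0$ with the following property.
Let $\theta\in(0,\theta_0]$, $\tau\in(0,1]$, $\sigma\in[0,1)$, and let $c$ satisfy
\[
0<|c-1|\le\theta\quad\text{and}\quad c\le R(\theta,\tau,\sigma)-K\theta^4.
\]
Then there are closed sets $A,B\subset\R^3$ with $\hat\theta[A,B](0)\ge\theta$, and sequences of $(\tau,\sigma)$-alternating projections with $x_0\ne0$ arbitrarily close to $0$, such that $\|x_n\|=c^n\|x_0\|$ for all $n$.
\end{theorem}

\begin{proof}
The iterates will form a planar zigzag, with a slightly bent vertical curve rising from each vertex.
The bending produces the required slope for adjacent curves.
A ruled surface through every second curve produces it for all other pairs.

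In Steps 1--4, $\gamma>0$ is small, $0\le\eta\le\gamma$ and $0<|c-1|\le\gamma$.
All constants implied by $O(\cdot)$ are absolute, and derivatives are right derivatives.

\emph{Step 1: the sets.}
Let $e:=(0,0,1)$, and call vectors orthogonal to $e$ horizontal. For $n\in\Z$, put
\[
x_n:=c^n\Bigl(\frac1{c-1},(-1)^n,0\Bigr),\quad
\ell_n:=c^n\sqrt{1+(1+c)^2},\quad
u_n:=\frac{x_{n+1}-x_n}{\ell_n}.
\]
Then $\|x_n\|=c^n\|x_0\|$, and $u_n=(1,2(-1)^{n+1},0)/\sqrt5+O(\gamma)$ is a horizontal unit vector.
Define continuous functions $F,G$ on $[0,\infty)$ by $F(0)=G(0)=0$ and
\[
F'(t)=\min\{t,3\gamma\}+\gamma\mathbf 1_{\{t<\gamma-\eta\}},\qquad
G'(t)=\min\{t,3\gamma\}+\eta\mathbf 1_{\{t<\gamma\}}.
\]
Thus
\begin{equation}\label{FG}
F(t)\le t^2/2+\gamma(\gamma-\eta),\qquad G(t)\le t^2/2+\gamma\eta.
\end{equation}
Let $w_n(t)$ be the horizontal vector determined by
\[
\ang{w_n(t),u_n}=F(t),\qquad\ang{w_n(t),u_{n-1}}=-G(ct)/c.
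\]
Then $w_n'(t)=O(\gamma)$ and $w_n(t)=O(\gamma t)$. For $t\in[0,2]$, put
\[
x_n(t):=x_n+\ell_n(te+w_n(t)),\qquad v_n(t):=c^n\Bigl(\frac1{c-1},\frac53,0\Bigr)+\ell_nte.
\]
Let $\Gamma(t)$ be the polygonal line whose $n$th vertex is $x_n(t)$ for even $n$ and $v_n(t)$ for odd $n$.
Its edge from vertex $n$ to vertex $n+1$ is the vector
\begin{equation}\label{edge}
c^n\bigl((1,\tfrac23(-1)^n,0)+O(\gamma)\bigr).
\end{equation}
Finally, set
\begin{gather*}
C:=\{0\}\cup\Gamma(2)\cup\{x_j(2)\mid j\text{ odd}\},\\
A:=C\cup\bigcup_{t\in[0,2]}\Gamma(t),\qquad B:=C\cup\{x_j(t)\mid j\text{ odd},\ t\in[0,2]\}.
\end{gather*}
Each of $A$ and $B$ consists of $0$ and the dilates $c^{2k}Q$, $k\in\Z$, of a compact set $Q\not\ni0$.
So both are closed.

\emph{Step 2: distances along $\Gamma(t)$.}
We claim that there is an absolute $\mu>0$ with the following property.
Let $j$ be odd, $t,t'\in[0,2]$ and $b:=x_j(t')$.
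As $a$ runs along $\Gamma(t)$ at unit speed, $\|a-b\|$ decreases up to $x_{j-1}(t)$, increases up to $v_j(t)$, decreases up to $x_{j+1}(t)$ and then increases, always at a rate of at least $\mu$.

We first treat distant indices, for $j$ of either parity.
Let $p$ be $x_n(t)$ or a point on the $n$th edge of $\Gamma(t)$. Then
\[
p-x_j(t')=\Bigl(\frac{c^n-c^j}{c-1},0,0\Bigr)+O(\max\{c^n,c^j\}).
\]
The fraction has the sign of $n-j$.
If $|n-j|\ge N$ and $(1-\gamma)^N\ge1/2$, then, as a geometric sum, it has modulus at least $\frac N2\max\{c^n,c^j\}$.
So we can fix an absolute $N$ such that, for $|n-j|\ge N$ and small $\gamma$,
\begin{equation}\label{dist}
\|p-x_j(t')\|\ge\ell_j,
\end{equation}
and $\operatorname{sign}(n-j)\,(p-x_j(t'))$ makes an angle at most $\pi/3$ with \eqref{edge}.
This proves the claim on these edges.

For $|n-j|\le N$, we have
\begin{equation}\label{near}
\begin{aligned}
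c^{-j}(x_n(t)-x_j)&=(n-j,\ (-1)^n-(-1)^j,\ \sqrt5\,t)+O(\gamma),\\
c^{-j}(v_n(t)-x_j)&=(n-j,\ \tfrac53-(-1)^j,\ \sqrt5\,t)+O(\gamma).
\end{aligned}
\end{equation}
Let $j$ be odd and $k:=n-j$, and omit the $O(\gamma)$ terms for the moment.
At the $n$th vertex, the horizontal part of $c^{-j}(a-b)$ is $(k,2)$ for odd $k$ and $(k,8/3)$ for even $k$.
Consider its inner product with $(1,\frac23(-1)^n)$ along the $n$th edge.
For odd $k\ge1$ it is at least $k+4/3$.
For even $k$ it lies between $k-16/9$ and $k-1/3$, so it is at most $-1/3$ for $k=0$ and at least $2/9$ for $k\ge2$.
The edges with $k<0$ are mirror images of these.
The margins survive the $O(\gamma)$ errors, and $c^{-j}\|a-b\|$ is bounded. The claim follows.

\emph{Step 3: $\hat\theta[A,B](0)\ge\gamma-K_0\gamma^3$ for an absolute $K_0>0$.}
Let $a\in A\setminus B$ and $b\in B\setminus A$.
Neither point is in $C$, so $a\in\Gamma(t)$ and $b=x_j(t')$ with $t,t'<2$.
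If $a\ne x_{j\pm1}(t)$, then $s(a,b)\ge\mu\ge\gamma$ by Step~2.

Otherwise, after renaming, the two points are $x_n(t)$ and $x_{n+1}(t')$. With $y:=ct'$,
\[
z:=\frac{x_{n+1}(t')-x_n(t)}{\ell_n}=u_n+(y-t)e+\zeta,
\]
where $\zeta$ is horizontal and $\zeta=O(\gamma(t+y))$.
The points can move up their curves in the directions $T:=e+w_n'(t)$ and $T':=e+w_{n+1}'(t')$.
These have norm $1+O(\gamma^2)$, and
\begin{align*}
\ang{T,z}&=y-t+F'(t)+O(\gamma^2(t+y)),\\
-\ang{T',z}&=t-y+G'(y)+O(\gamma^2(t+y)).
\end{align*}
Put $m:=\max\{y-t+F'(t),\,t-y+G'(y)\}$, and note that $m\ge|y-t|$.
If $\max\{t,y\}\ge3\gamma$, then $2m\ge F'(t)+G'(y)\ge3\gamma$.
If $t,y<3\gamma$, then
\[
m=\max\{y+\gamma\mathbf 1_{\{t<\gamma-\eta\}},\ t+\eta\mathbf 1_{\{y<\gamma\}}\}\ge\gamma,
\]
because the first entry is below $\gamma$ only when $t\ge\gamma-\eta$ and $y<\gamma$.
In both cases,
\[
s(a,b)\ge\frac1{\|z\|}\max\left\{\frac{\ang{T,z}}{\|T\|},\frac{-\ang{T',z}}{\|T'\|}\right\}
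\ge\bigl(1-O(\gamma^2+\gamma(t+y))\bigr)\frac m{\sqrt{1+m^2}}.
\]
The right-hand side is at least $\gamma$ in the first case and at least $\gamma-O(\gamma^3)$ in the second.

\emph{Step 4: the sequence.}
We show that every tail $x_{2k},x_{2k+1},\ldots$ is a sequence of $(\tau,\sigma)$-alternating projections, provided that
\begin{equation}\label{cond}
\eta\le\sigma,\qquad\tau^2\le1-2\gamma\eta,\qquad\tau^2c^2\le1-2\gamma(\gamma-\eta).
\end{equation}
Let $S:=B$ if $n$ is even and $S:=A$ if $n$ is odd, so that $x_{n+1}\in S$.
By \eqref{dist}, \eqref{near} and $\|x_n\|\ge c^n/\gamma$, the points of $C$ and the points $x_j(t)$ with $|j-n|\ge3$ are at distance at least $\ell_n$ from $x_n$.
For odd $n$, Step~2 shows that $d(x_n,\Gamma(t))$ is attained at $x_{n-1}(t)$ or $x_{n+1}(t)$.
So only these two curves remain.
Taking components along $u_n$ (respectively $u_{n-1}$) and $e$, and using \eqref{FG}, we obtain
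\begin{align*}
\|x_{n+1}(t)-x_n\|^2&\ge\ell_n^2\bigl((1-G(ct))^2+(ct)^2\bigr)\ge\ell_n^2(1-2\gamma\eta),\\
\|x_{n-1}(t)-x_n\|^2&\ge\ell_{n-1}^2\bigl((1-F(t))^2+t^2\bigr)\ge c^{-2}\ell_n^2(1-2\gamma(\gamma-\eta)).
\end{align*}
By \eqref{cond}, $d(x_n,S)\ge\tau\ell_n$.

For the normality condition, let $q:=-u_n-\eta e$ and $T:=e+w_{n+1}'(0)$.
Then $\ang{q,T}=G'(0)-\eta=0$.
If $S=B$, the contingent cone to $S$ at $x_{n+1}$ is the ray spanned by $T$.
If $S=A$, then near $x_{n+1}$ the set consists of two ruled pieces.
Its contingent cone lies in the convex cone spanned by $T$, $v_n(0)-x_{n+1}$ and $v_{n+2}(0)-x_{n+1}$.
The last two vectors are horizontal, and they have positive inner product with $u_n$ by Step~2 with $b=x_n$.
In either case $q$ is polar to the contingent cone, so $q\in N_S(x_{n+1})$ and
\[
d(x_n-x_{n+1},N_S(x_{n+1}))\le\|{-\ell_nu_n}-\ell_nq\|=\eta\ell_n\le\sigma\ell_n.
\]

\emph{Step 5: the parameters.}
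Take
\[
\gamma:=\theta+2K_0\theta^3,\qquad\eta:=\min\{\sigma,\ \theta,\ (1-\tau^2)/(2\gamma)\}.
\]
For small $\theta_0$, Step~3 gives $\hat\theta[A,B](0)\ge\theta$.
The first two conditions in \eqref{cond} hold by the choice of $\eta$, and the third is obvious if $\tau<1/2$.

Let $\tau\ge1/2$. Then
\[
\tau R(\theta,\tau,\sigma)\le1-\theta^2+\theta\eta+O(\theta^4).
\]
Indeed, if $\eta=\min\{\sigma,\theta\}$, this follows from $E(\theta,\sigma)=E(\theta,\eta)$, Lemma~\ref{cmp} and $\tau\ge\theta$.
Otherwise $\tau=\sqrt{1-2\gamma\eta}$, and it follows by expanding $(1-\theta^2)/\tau$.
On the other hand,
\[
\sqrt{1-2\gamma(\gamma-\eta)}=1-\theta^2+\theta\eta+O(\theta^4).
\]
Since $\tau c\le\tau R(\theta,\tau,\sigma)-K\theta^4/2$, the third condition holds for a large enough absolute $K$.
Finally, the points $x_{2k}$, $k\in\Z$, accumulate at $0$, so the tails in Step~4 are the required sequences.
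\end{proof}

\begin{remark}
1. We always have $R(\theta,\tau,\sigma)\ge\min\{1-\theta^2,E(\theta,0)\}=1-\theta^2+O(\theta^4)$.
So, if $\theta$ is small and $R<1$, then $c=R-K\theta^4$ is admissible in Theorem~\ref{low}.
The worst-case rate over all pairs with $\hat\theta\ge\theta$ then lies in $[R-K\theta^4,R]$.
If $R>1+K\theta^4$, some $c>1$ is admissible, and the iterates can escape to infinity from points arbitrarily close to $\bx$.

2. Two lines at the angle $2\arcsin\theta\le\pi/2$ have $\hat\theta=\theta$, by the computation in Example~\ref{rays}.
Exact projections onto them converge with rate $1-2\theta^2$.
Theorem~\ref{low} with $\tau=1$ shows that this rate does not extend to general intrinsically transversal sets: as $\theta\to0$, they can need twice as many steps.

3. We have not determined the $\theta^4$ term of the worst-case rate, its value for large $\theta$, or the best constants in the Banach space estimates.
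\end{remark}

\begin{thebibliography}{99}
\bibitem{ABR} S. Apostolov, M. Bivas and N. Ribarska, Characterizations of some transversality-type properties, arXiv:2005.09709.
\bibitem{BL} C. Bargetz and F. Luggin, Observations on the metric projection in finite dimensional Banach spaces, arXiv:2305.19908.
\bibitem{BH} M. R. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}, Springer, 1999.
\bibitem{Bud} S. Budzinskiy, Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors, arXiv:2308.16097.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Transversality and alternating projections for nonconvex sets, \emph{Found. Comput. Math.} 15 (2015), 1637--1651.
\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, Inexact alternating projections on nonconvex sets, arXiv:1811.01298.
\bibitem{Eke} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
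\bibitem{GK} K. Goebel and W. A. Kirk, \emph{Topics in Metric Fixed Point Theory}, Cambridge University Press, 1990.
\bibitem{KT} A. Y. Kruger and N. H. Thao, Regularity of collections of sets and convergence of inexact alternating projections, \emph{J. Convex Anal.} 23 (2016), 823--847; arXiv:1501.04191.
\bibitem{LLN} A. S. Lewis, G. L\'opez-Acedo and A. Nicolae, Local linear convergence of alternating projections in metric spaces with bounded curvature, arXiv:2107.00365.
\bibitem{LLM} A. S. Lewis, D. R. Luke and J. Malick, Local linear convergence for alternating and averaged nonconvex projections, \emph{Found. Comput. Math.} 9 (2009), 485--513.
\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces II}, Springer, 1979.
\bibitem{Mor} B. S. Mordukhovich, \emph{Variational Analysis and Generalized Differentiation I}, Springer, 2006.
\end{thebibliography}
\end{document}
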